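# Certainly Too Many Itemsets: Pattern Explosion under Decomposable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Tatti's Bayesian score of an itemset is the posterior probability that the itemset is a parameter of a model for the data. The score was designed to prevent pattern explosion, and it is computed over decomposable models weighted by BIC. We determine how much protection survives this restriction.

Consider $N$ transactions over $K$ items, drawn from an exponential model with polynomially many itemsets. Assume that its conditional probabilities lie in $[0.01,0.99]$ and that its dependencies have at least inverse polynomial strength. Let $\tau$ be its treewidth, and assume that $Q=\min(N,2^\tau)$ exceeds a sufficiently large power of $K$. We prove that for every such model and every fixed threshold in $(0,1)$, the number of significant itemsets is, with high probability, $Q$ up to a factor polynomial in $K$.

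For $N$ between a large power of $K$ and a small exponential in $K$, we also construct pairwise models with $O(K)$ itemsets on which $\Omega(NK/\log^2N)$ itemsets score close to 1. No dataset can exceed this by more than a factor $O(\log N)$. Our main tool is a zero-one law for the scores of long itemsets.

**Keywords:** Itemset mining, pattern explosion, decomposable models, treewidth, Bayesian model selection

## 1. Introduction

A good itemset measure should report few patterns when the data has a short explanation. Measures based on a fixed null hypothesis fail in this respect, since one correlated pair makes exponentially many supersets significant. Tatti [13] proposed to identify each downward closed family of itemsets with an exponential model, and to score an itemset by the posterior probability that it belongs to the family. The complexity penalty of Bayesian model selection should then keep the output small.

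When all exponential models are allowed, a consistency theorem supports this idea. If the true distribution has a unique smallest family, then the scores converge to the indicator of that family [13, Section 3.3]. The score that is actually computed, however, uses only decomposable models. We ask how far a guarantee of small output can be extended to this score.

**Example 1.** Place $K$ items on the vertices of a 3-regular expander, and let a transaction have probability proportional to $\exp(\text{number of edges whose endpoints agree})$. The singletons and the $3K/2$ edges describe this distribution completely. We will show that once $N$ exceeds a large power of $K$, at least $N/\mathrm{poly}(K)$ itemsets score close to 1. The output keeps growing at this rate until it contains $2^{\Omega(K)}$ itemsets.

Every decomposable family containing the edges of an expander is exponentially large, but this fact does not explain the example. When $N$ is polynomial in $K$, BIC cannot afford any such family. Moreover, an average of huge families may have few significant members.

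**Example 2.** Rank the items of Example 1 at random, and select each item that precedes all three of its neighbors. Add an edge between every two unselected items. The resulting graph is chordal, so its cliques form a decomposable family, and this family has exponential size. An itemset with more than 20 items is a clique only if none of its items is selected. It contains three items with disjoint closed neighborhoods, so this has probability at most $(3/4)^3<1/2$. Only polynomially many itemsets reach the threshold $1/2$.

We will show that the posterior does not spread its mass in this way. Sampling noise breaks the ties between competing models, and almost all of the mass goes to models that share the same long itemsets.

We have three contributions. They concern *regular* distributions, defined in Section 2, and assume that $Q=\min(N,2^\tau)$ exceeds a large power of $K$, where $\tau$ is the treewidth. In Section 3 we show that probable models have $Q$ itemsets, up to polynomial factors. In Section 4 we prove the zero-one law. In Section 5 we deduce the size of the output, and construct sparse models on which it is nearly as large as on any dataset. Section 6 covers related work and Section 7 concludes. The proofs are in the Appendix.

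## 2. Significant Itemsets and Regular Distributions

Let $A$ be a set of $K\ge2$ items, and let $D=(t_1,\dots,t_N)$ be a sequence of $N\ge 2$ transactions in $\{0,1\}^A$. We write $\log$ for the natural logarithm and $\lg$ for the binary one. A *cell* of an itemset $X$ is a vector $w\in\{0,1\}^X$. We denote by $n_w$ the number of transactions that equal $w$ on $X$.

Decomposable families are exactly the families of cliques of chordal graphs on $A$, and we identify a model with its graph $G$. A clique is any complete set of vertices, including $\emptyset$. Let $s(G)$ be the number of cliques. There are at most $K$ maximal cliques, and they can be arranged in a junction tree, in which the nodes containing any given clique are connected. The intersections of adjacent nodes are the separators. For these and other standard facts about decomposable models, see [9].

Given a quantity $f_X$ indexed by itemsets, we write
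$$f_G=\sum_{C}f_C-\sum_{S}f_S,$$
where $C$ runs over the maximal cliques and $S$ over the separators, with multiplicity. If $\ell_X=\sum_w n_w\log(n_w/N)$, then $\ell_G\in[-NK,0]$ is the maximum log-likelihood of $G$. The posterior and the score are
$$\pi(G)\propto P(G)\,e^{-\mathrm{cost}(G)},\qquad \mathrm{cost}(G)=-\ell_G+\tfrac12 s(G)\log N,$$
$$sc(X)=\sum_{G:\ X\text{ is a clique of }G}\pi(G).$$

The prior $P$ is uniform in [13]. We allow any prior, independent of the data, with $P(G)\ge\exp(-K^3)$ for every chordal $G$. For large $K$ this includes priors that charge a factor $K^{-O(1)}$ per edge.

Let $\mathrm{out}(\sigma)$ be the number of itemsets with $sc(X)\ge\sigma$. The penalty gives the following guarantee.

**Proposition 3.** *For every dataset and every $\sigma>0$,*
$$\sigma\cdot\mathrm{out}(\sigma)\le\sum_X sc(X)\le K+1+\frac{2(NK+K^3)}{\log N}.$$

*Proof.* Let $Z$ be the normalizing constant of $\pi$, and let $G_0$ be the graph without edges. Since $KL(\pi\|P)\ge0$,
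$$\sum_G\pi(G)\,\mathrm{cost}(G)\le-\log Z\le\mathrm{cost}(G_0)+K^3\le NK+\tfrac12(K+1)\log N+K^3 .$$
The left side is at least $\frac12\log N\sum_G\pi(G)s(G)=\frac12\log N\sum_X sc(X)$. ∎

From now on the transactions are independent samples from
$$p(t)=\exp\Big(\sum_{X\in\mathcal F}r_X\prod_{x\in X}t_x\Big),$$
where $\mathcal F$ is downward closed and contains the singletons. The pairs in $\mathcal F$ form a graph $\Gamma$. Its *treewidth* $\tau$ is the smallest number such that some chordal supergraph of $\Gamma$ has no clique with more than $\tau+1$ items.

For $b\ge1$, we call $p$ **$b$-regular** if

1. $|\mathcal F|\le K^b$;
2. the probability that an item equals 1, given any values of the other items, lies in $[0.01,0.99]$;
3. every edge $xy$ of $\Gamma$ has conditional mutual information $I(x;y\mid A\setminus\{x,y\})\ge K^{-b}$.

By averaging, Condition 2 also holds when we condition on only some of the other items.

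**Example 4.** The Ising model on $\Gamma$ is $p(t)\propto\exp\big(\beta\sum_{xy\in\Gamma}(-1)^{t_x+t_y}\big)$. For $\beta=1/2$, degrees at most 4 and large $K$, it is regular with $b=2$. This covers Example 1, where $\tau=\Theta(K)$, and the square grid, where $\tau=\sqrt K$. The complete graph with $\beta=1/K$ is regular with $b=3$ for large $K$, and has $\tau=K-1$.

**Standing assumption.** We fix $b$ and assume that $p$ is $b$-regular and
$$Q=\min(N,2^\tau)\ge K^c,\tag{1}$$
where $c$ is a sufficiently large constant depending only on $b$. Since $2^K\ge Q\ge2^c$, both $K$ and $Q$ are large. We write $o(1)$ for a quantity that tends to 0 as $c\to\infty$, uniformly in $K$, $N$, $p$ and the prior. In particular, any fixed power of $K$ is $Q^{o(1)}$.

## 3. Size of Probable Models

Our first step is to show that the posterior favors large models. Let
$$p_G(t)=\frac{\prod_Cp(C=t_C)}{\prod_Sp(S=t_S)},\qquad d(G)=KL(p\|p_G).$$
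The distribution $p_G$ is Markov with respect to $G$ and agrees with $p$ on every clique of $G$. If $G\supseteq\Gamma$, then $p_G=p$.

If $A$ is partitioned into $U,V,S$ and $G$ has no edge between $U$ and $V$, then the chain rule for the divergence gives
$$d(G)\ge I(U;V\mid S).\tag{2}$$
Hence $d(G)\ge K^{-b}$ whenever $G$ misses an edge of $\Gamma$.

The next lemma says that an imperfect model can always be improved at a moderate cost. Write $\|r\|=\sum_{X\ne\emptyset}|r_X|$. The lemma does not use regularity or (1).

**Lemma 5.** *For every chordal $G$ with $d(G)>0$, there are an itemset $X\in\mathcal F$ and a chordal graph $G^+$ such that*
$$s(G^+)\le2^{|X|}s(G)\qquad\text{and}\qquad d(G)-d(G^+)\ge2\big(d(G)/\|r\|\big)^2 .$$

BIC accepts such improvements until the model contains $\Gamma$ or its size approaches $N$. To state this precisely, call the sample *ample* if $N/\log N\ge K^{b+2}2^\tau$, and *scarce* otherwise. A scarce sample has $\sqrt N\le K^{b+2}2^K$, and therefore
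$$\log N\le2K,\qquad N\le2K^{b+3}Q.\tag{3}$$
Call a chordal graph $G$ **plausible** if
$$Q/K^{7b+2}\le s(G)\le K^4Q$$
and if, in the ample case, it also contains $\Gamma$. Plausibility does not depend on the observed transactions.

**Theorem 6.** *Under the standing assumption, with probability at least $1-N^{-3}$, the graphs that are not plausible have total posterior probability at most $2^{-K}N^{-3}$.*

## 4. A Zero-One Law for Long Itemsets

We now rule out the behavior seen in Example 2. Call an itemset $X$ **long** if $2^{|X|}\ge Q/K^{7b+3}$. A plausible graph has at most $K$ maximal cliques, so at least one of them is long.

**Theorem 7.** *Under the standing assumption, with probability at least $1-Q^{-0.04}$, there is a set $\mathcal S$ of plausible graphs with $\pi(\mathcal S)\ge1-Q^{-0.03}$, all of which have the same long cliques. In particular, every long itemset then has score at most $Q^{-0.03}$ or at least $1-Q^{-0.03}$.*

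The proof examines the effect of replacing one transaction. We show that the posterior barely reacts. We then show that two models that disagree on a long itemset react differently, so they cannot both be typical.

### 4.1 Stability of the Posterior

Let $\pi_t$ be the posterior after the last transaction has been replaced by $t$. Write $\mathbb E_t$ for expectation over a fresh $t\sim p$, and let $\rho(z)=\min(1,z^2)$. Define
$$v_G(t)=\log\frac{\pi_t(G)}{\pi(G)},\qquad \mathrm{sens}(G)=\mathbb E_t\,\rho(v_G(t)).$$

**Lemma 8.** $\displaystyle\ \mathbb E\sum_G\pi(G)\,\mathrm{sens}(G)\le Q^{1/2+o(1)}/N.$

### 4.2 Noise in a Single Clique

Let $u_X(t)$ be the value of $\ell_X$ on the dataset $(t_1,\dots,t_{N-1},t)$. Let $t^U$ be $t$ with the items of $U$ flipped, and define
$$\partial_Tf(t)=\sum_{U\subseteq T}(-1)^{|U|}f(t^U).$$
Note that $\partial_Tu_X=0$ unless $T\subseteq X$. If $T$ lies in only one maximal clique, then $\partial_T$ extracts the contribution of that clique from the likelihood. The next lemma finds a small $T$ for which this clique is large.

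**Lemma 9.** *Let $X$ be a clique of a chordal graph on $K$ vertices, let $x,y\in X$, and let $0<\epsilon\le1$. There are a maximal clique $C$ and a set $T$ with $\{x,y\}\subseteq T\subseteq C$ such that no other maximal clique contains $T$, and*
$$|C|\ge|X|-\epsilon^{-1}\log K,\qquad|T|\le\epsilon|C|+4.$$

Set $\epsilon=c^{-1/2}$. Call a pair of itemsets $T\subseteq C$ *admissible* if $1\le|T|\le2\epsilon\lg Q$ and $\big||C|-\lg Q\big|\le2\epsilon\lg Q$.

**Lemma 10.** *With probability at least $1-1/Q$, every admissible pair satisfies*
$$\mathbb E_t\,\rho(\partial_Tu_C(t))\ge Q^{0.59-o(1)}/N.$$

Theorem 7 comes from the gap between the exponents $1/2$ and $0.59$ in Lemmas 8 and 10.

## 5. Size of the Output

We can now state our main result.

**Theorem 11.** *For every $b\ge 1$ there is a constant $c$ with the following property. Let $p$ be $b$-regular with treewidth $\tau$, and assume that $Q=\min(N,2^\tau)\ge K^c$. With probability at least $1-Q^{-0.03}$, every threshold $0<\sigma\le1-Q^{-0.03}$ satisfies*
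$$\frac{Q}{K^{7b+3}}\ \le\ \mathrm{out}(\sigma)\ \le\ \frac{2K^4Q}{\sigma}.$$
*The subsets of a single itemset with score at least $1-Q^{-0.03}$ already give the lower bound.*

At most $K^b$ of the reported itemsets belong to $\mathcal F$. With unrestricted exponential models, the score of every itemset outside $\mathcal F$ tends to 0 as $N\to\infty$. Theorem 11 concerns the posterior itself, so a better sampler cannot reduce the output.

The next theorem shows that Proposition 3 is tight up to a logarithm, even for pairwise models of degree 3.

**Theorem 12.** *There are absolute constants $c,c'>0$ with the following property. Whenever $K^c\le N\le2^{K/c}$, there is an Ising model on $K$ items with maximum degree 3, depending on $K$ and $N$, such that with probability at least $1-N^{-0.03}$,*
$$\mathrm{out}(1-N^{-0.03})\ge c'\,\frac{NK}{\log^2N}.$$

A score close to 1 does not even imply that an itemset will be found again.

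**Example 13.** Take the complete graph model of Example 4 and the uniform prior. Let $N=K^j$ for a large fixed $j$, and let $K\to\infty$. With high probability, Theorem 11 gives an itemset of $k=\Theta(\log K)$ items with score $1-o(1)$. Now draw a second, independent dataset of the same size. By symmetry, all itemsets with $k$ items have the same expected score on it. By Proposition 3, this score is at most $O(NK)/\binom Kk=K^{-\Omega(\log K)}$.

## 6. Related Work

The score and its restriction to decomposable models are due to Tatti [13]. Decomposable families were also used to summarize data in [14], and BIC controls the size of itemset summaries in [10]. Proposition 3 is a posterior version of the familiar argument that BIC limits the number of parents in a Bayesian network [5]. We are not aware of an earlier lower bound on the output of the score.

The closest results concern Gaussian graphical models whose true graph is not chordal. Fitch, Jones and Massam [7] showed that in fixed dimension the posterior over decomposable graphs converges to minimal triangulations. Niu, Pati and Mallick [11] proved such concentration in growing dimension. In fixed dimension, both find stochastically bounded Bayes factors between competing triangulations. These results identify a set of probable graphs. As Example 2 shows, knowing that the probable graphs are triangulations does not tell us how many cliques are individually probable. Our results answer that question for binary data. They also cover scarce samples, where every triangulation may have more parameters than there are transactions.

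Overconfidence under misspecification was studied by Yang and Zhu [15], Oelrich et al. [12], and Huggins and Miller [8], for a fixed list of competing models. Theorem 7 is a finite-sample statement about all chordal graphs at once. It needs no knowledge of which models are tied, and it holds in the ample case too, where all plausible models contain the true distribution.

Several of our tools have known sources. Lemma 5 adapts greedy feature induction for random fields [6]. The identity behind Lemma 8 is a single-transaction form of the relation between generalization error and symmetrized KL information found by Aminian et al. [2]. Relating sensitivity under resampling to the presence of distinct near-optimal states is a theme in the study of disordered systems [4]. Poissonization and the Stein–Chen identity are classical.

## 7. Conclusions

For regular distributions with $\min(N,2^\tau)$ above a large power of $K$, we determined the output size of the decomposable score up to polynomial factors. It is governed by the sample size and the treewidth, however few itemsets the true model has. The general guarantee of $O(NK/\log N)$ itemsets can be improved by at most a logarithmic factor in the range of Theorem 12.

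We did not optimize the exponents, and the constant $c$ is large, so the theorems make no prediction for datasets of the size used in the experiments of [13]. We analyzed the BIC weights that the method uses, rather than exact marginal likelihoods. It remains open whether $0.01$ can be replaced by an arbitrary positive constant. Its value matters only in Lemma 16.

## References

[1] R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*, 2020. arXiv:1904.02291.

[2] G. Aminian, Y. Bu, L. Toni, M. R. D. Rodrigues, and G. Wornell. Characterizing the generalization error of Gibbs algorithm with symmetrized KL information. arXiv:2107.13656, 2021.

[3] B. Bollobás. The isoperimetric number of random regular graphs. *European Journal of Combinatorics*, 9, 1988.

[4] S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

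[5] C. P. de Campos and Q. Ji. Efficient structure learning of Bayesian networks using constraints. *Journal of Machine Learning Research*, 12, 2011.

[6] S. Della Pietra, V. Della Pietra, and J. Lafferty. Inducing features of random fields. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 19, 1997.

[7] A. M. Fitch, M. B. Jones, and H. Massam. The performance of covariance selection methods that consider decomposable models only. *Bayesian Analysis*, 9(3), 2014.

[8] J. H. Huggins and J. W. Miller. Reproducible model selection using bagged posteriors. arXiv:2007.14845, 2020.

[9] S. L. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

[10] M. Mampaey, J. Vreeken, and N. Tatti. Summarizing data succinctly with the most informative itemsets. *ACM Transactions on Knowledge Discovery from Data*, 2012. arXiv:1904.11134.

[11] Y. Niu, D. Pati, and B. K. Mallick. Bayesian graph selection consistency under model misspecification. *Bernoulli*, 27(1):637–672, 2021.

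[12] O. Oelrich, S. Ding, M. Magnusson, A. Vehtari, and M. Villani. When are Bayesian model probabilities overconfident? arXiv:2003.04026, 2020.

[13] N. Tatti. Probably the best itemsets. In *KDD*, 2010. arXiv:1902.03297.

[14] N. Tatti and H. Heikinheimo. Decomposable families of itemsets. In *ECML PKDD*, 2008. arXiv:2006.09533.

[15] Z. Yang and T. Zhu. The good, the bad, and the ugly: Bayesian model selection produces spurious posterior probabilities for phylogenetic trees. arXiv:1810.05398, 2018.

# Appendix

For a cell $w$ of $X$ we write $p_w=p(X=w)$. Condition 2 gives $p_w\ge100^{-K}\ge e^{-5K}$. We write $\|Y\|_j=(\mathbb E|Y|^j)^{1/j}$.

## A. Proofs for Section 3

**Proof of Lemma 5.** The function $\log p_G$ is a sum of functions of cliques, so it has the same mean under $p$ and $p_G$. Therefore
$$d(G)\le KL(p\|p_G)+KL(p_G\|p)=\sum_{X\in\mathcal F}r_X\big(p(X=1)-p_G(X=1)\big).$$
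Some $X\in\mathcal F$ thus has $|p(X=1)-p_G(X=1)|\ge d(G)/\|r\|$.

Form $G^+$ by joining each item of $X$ to all other items. This graph arises from the chordal graph $G-X$ by adding universal vertices. Hence it is chordal and $s(G^+)\le2^{|X|}s(G)$.

Both $\log p_G$ and $\log p_{G^+}$ are sums of functions of cliques of $G^+$, so
$$d(G)-d(G^+)=\mathbb E_p\log\frac{p_{G^+}}{p_G}=KL(p_{G^+}\|p_G).$$
Since $X$ is a clique of $G^+$, we have $p_{G^+}(X=1)=p(X=1)$. Pinsker's inequality completes the proof. ∎

**Proof of Theorem 6.** Let $L=2K^3+3\log N$. Say that $G'$ *dominates* $G$ if $\mathrm{cost}(G)\ge\mathrm{cost}(G')+L$. In that case $\pi(G)\le P(G)e^{K^3-L}$. The dominated graphs therefore have total posterior probability at most $e^{-K^3}N^{-3}$. We will show that, outside an event of probability $N^{-3}$, every graph that is not plausible is dominated.

Let $H_X$ be the entropy of $X$ under $p$. We have $\ell_X=-NH_X+\Lambda_X+R_X$, where
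$$\Lambda_X=\sum_w(n_w-Np_w)\log p_w,\qquad R_X=\sum_wn_w\log\frac{n_w}{Np_w}\ge0.$$
The term $\Lambda_X$ is a centered sum of $N$ independent variables, each confined to an interval of length $5K$. For $R_X$ we use a theorem of Agrawal [1, Theorem I.3]: for a multinomial with $k$ cells, $\mathbb E\,e^{\theta R_X}\le(1-\theta)^{-(k-1)}$ for $0\le\theta<1$.

Take $\theta=1/2$, apply Hoeffding's inequality to $\Lambda_X$, and use a union bound. Except with probability $3\cdot2^Ke^{-L}\le N^{-3}$,
$$|\Lambda_X|\le5K\sqrt{NL}\quad\text{and}\quad R_X\le2^{|X|+1}+2L\qquad\text{for all }X.\tag{4}$$
Assume (4) from now on.

Root a junction tree of $G$. Each node $C$ has an item absent from its parent, so $C$ is the topmost node containing $Y$ for at least half of the sets $Y\subseteq C$. This gives $\sum_C2^{|C|}\le2s(G)$, and hence $R_G\le4s(G)+2KL$. We also have $R_G\ge0$, because the maximum likelihood is at least the likelihood of $p_G$. As $\log N\ge16$, any two chordal graphs satisfy
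$$\begin{aligned}\mathrm{cost}(G)-\mathrm{cost}(G')-L\ \ge\ &N\big(d(G)-d(G')\big)+\tfrac14\big(s(G)-2s(G')\big)\log N\\&-|\Lambda_G-\Lambda_{G'}|-3KL.\end{aligned}\tag{5}$$
The last two terms have total magnitude at most $20K^2\sqrt{NL}+3KL\le N^{0.6}$. By (1), this is negligible compared with $N$ divided by any fixed power of $K$.

Let $G^*\supseteq\Gamma$ be chordal with $s(G^*)\le K2^{\tau+1}$. If $G\supseteq\Gamma$, then $d(G)=0$ and $\Lambda_G=\Lambda_{G^*}=\Lambda_A$. Otherwise $d(G)\ge K^{-b}$. In both cases $Nd(G)\ge|\Lambda_G-\Lambda_{G^*}|$.

*Large graphs.* If $s(G)>K^42^\tau$, then (5) shows that $G^*$ dominates $G$. If $s(G)>K^4N$, then $G$ is dominated by the graph without edges, whose cost is at most $NK+\frac12(K+1)\log N$.

*Graphs containing $\Gamma$.* These have $s(G)\ge2^{\tau+1}\ge Q$, so they are plausible unless they are large.

*Graphs missing an edge, ample case.* With $G'=G^*$, the right side of (5) is at least
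$$NK^{-b}-K2^\tau\log N-N^{0.6}\ \ge\ NK^{-b}-NK^{-b-1}-N^{0.6}>0.$$

*Graphs missing an edge, scarce case.* By Möbius inversion, each $r_X$ with $X\neq\emptyset$ is a signed sum of $2^{|X|-1}$ conditional log-odds, each of magnitude less than 5. Since $\mathcal F$ is downward closed, $2^{|X|}\le K^b$ for $X\in\mathcal F$. Thus $\|r\|\le\frac52K^{2b}$. Lemma 5 gives a graph $G^+$ with $s(G^+)\le K^bs(G)$ and $d(G)-d(G^+)\ge K^{-6b}/4$.

If $s(G)<Q/K^{7b+2}$, then by (3) the right side of (5) with $G'=G^+$ is at least
$$\tfrac14NK^{-6b}-NK^{-6b-1}-N^{0.6}>0.$$
This covers every graph that is not plausible. ∎

## B. Proofs for Section 4

We begin with a standard comparison.

**Lemma 14.** *Consider cells of an itemset with total probability $\alpha\le0.99$. The joint probability mass function of their counts in $M\ge1$ transactions is at most an absolute constant times that of independent Poisson variables with the same means.*

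*Proof.* Multinomial counts are independent Poisson counts conditioned on their sum being $M$. If the specified counts add up to $j$, the ratio of the two mass functions is
$$\frac{\Pr[\mathrm{Poi}((1-\alpha)M)=M-j]}{\Pr[\mathrm{Poi}(M)=M]}.$$
By Stirling's formula, the numerator is $O(M^{-1/2})$ and the denominator is $\Omega(M^{-1/2})$. ∎

For a function $f$ of the dataset, let $\Delta f=\sum_{j=1}^N(f-\mathbb E_jf)$, where $\mathbb E_j$ averages over the $j$th transaction.

**Lemma 15.** *Every itemset $X$ satisfies $\|\Delta R_X\|_K\le K^{O(1)}2^{|X|/2}$, uniformly in $N$.*

*Proof.* We may assume that $X\ne\emptyset$. For a cell $w$, put $\mu=Np_w$ and $\phi_w(n)=n\log(n/\mu)-n+\mu$. Then $R_X=\sum_w\phi_w(n_w)$. Define
$$\delta(n)=\phi_w(n+1)-\phi_w(n)=\int_n^{n+1}\log\frac z\mu\,dz,\qquad\kappa(n)=n\big(\delta(n)-\delta(n-1)\big),$$
where terms with the factor $n$ vanish at $n=0$. We have $0\le\kappa\le2$, since $\kappa(1)=2\log2$ and $\kappa(n)\le n/(n-1)$ for $n\ge2$.

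Let $n=n_w$. On resampling, a transaction in the cell leaves it with probability $1-p_w$, and any other transaction enters it with probability $p_w$. Hence
$$\Delta\phi_w(n_w)=(1-p_w)\,n\,\delta(n-1)-(N-n)\,p_w\,\delta(n)=\zeta_w(n)+p_w\kappa(n),$$
where
$$\zeta_w(n)=n\delta(n-1)-\mu\delta(n)=(n-\mu)\delta(n)-\kappa(n).$$
The terms $p_w\kappa(n_w)$ add up to at most 2.

Split the cells into two groups according to the value of one item. Each group has probability at most $0.99$. By Lemma 14, we may bound the norm of $\sum\zeta_w(n_w)$ over a group as if the counts were independent Poisson variables. The terms then have mean zero, by the Stein–Chen identity $\mathbb E[nf(n-1)]=\mu\,\mathbb Ef(n)$. Symmetrization and Khintchine's inequality give
$$\Big\|\sum\zeta_w(n_w)\Big\|_K\le2\sqrt K\Big(\sum\|\zeta_w(n_w)\|_K^2\Big)^{1/2}.$$
It remains to prove that $\|(n-\mu)\delta(n)\|_K\le K^{O(1)}$ for $n\sim\mathrm{Poi}(\mu)$.

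If $\mu<1$, then $\mu\ge e^{-5K}$ gives $|(n-\mu)\delta(n)|\le(n+1)(n+1+5K)$. The bound follows from $\|n\|_j=O(j)$.

If $\mu\ge1$, let $W=(|n-\mu|+1)/\sqrt\mu$. Bernstein's inequality gives $\|W\|_j=O(j)$. Integrating $|\log(z/\mu)|\le|z-\mu|/\sqrt{z\mu}$, we get $|\delta(n)|\le2W/\sqrt{n+1}$. Either $\mu/(n+1)\le2$ or $\sqrt\mu\le2W$, so
$$|(n-\mu)\delta(n)|\le2W^2\sqrt{\mu/(n+1)}\le3W^2+4W^3 .$$
This proves the bound. ∎

**Proof of Lemma 8.** Let
$$J=\sum_G\big(\pi_t(G)-\pi(G)\big)v_G(t).$$
Since $(e^z-1)z\ge\rho(z)/2$ for all real $z$, the quantity in the lemma is at most $2\,\mathbb EJ$.

The difference between $v_G(t)$ and $u_G(t)-u_G(t_N)$ does not depend on $G$, so we may replace the former by the latter in $J$. Using first the exchangeability of $t$ and $t_N$, and then the symmetry among the $N$ transactions, we obtain
$$\mathbb EJ=2\,\mathbb E\sum_G\pi(G)\big(u_G(t_N)-u_G(t)\big)=\frac2N\,\mathbb E\sum_G\pi(G)\,\Delta\ell_G .$$
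Now $\Delta\ell_G=\Lambda_G+\Delta R_G$ and $\mathbb E\Lambda_A=0$. Therefore
$$\frac N2\,\mathbb EJ=\mathbb E\sum_G\pi(G)\big(\Lambda_G-\Lambda_A+\Delta R_G\big).\tag{6}$$

The expression in parentheses equals $\Delta\ell_G-\Lambda_A$, whose magnitude is always at most $6N^2K$. By Theorem 6, the graphs that are not plausible have expected posterior probability at most $2N^{-3}$. They contribute at most $12K/N$ to (6).

Let $G$ be plausible. In the ample case $\Lambda_G=\Lambda_A$. In the scarce case $|\Lambda_G-\Lambda_A|\le2K\max_X|\Lambda_X|$. The expectation of this maximum is at most $5K\sqrt{NL}+5KN^{-2}$ by (4), which is at most $Q^{1/2+o(1)}$ by (3).

Finally, $|\Delta R_G|\le2K\max|\Delta R_X|$, where the maximum is over itemsets with $2^{|X|}\le K^4Q$. There are at most $2^K$ such itemsets, so Lemma 15 gives
$$\mathbb E\max|\Delta R_X|\le\Big(\sum\mathbb E|\Delta R_X|^K\Big)^{1/K}\le2\max\|\Delta R_X\|_K\le Q^{1/2+o(1)}.$$
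Substituting these bounds into (6) proves the lemma. ∎

**Proof of Lemma 9.** The maximal cliques containing both $x$ and $y$ form a subtree of a junction tree. Root this subtree anywhere, and let $\nu(C)$ be the number of descendants of $C$, including $C$ itself. Choose $C$ to maximize $|C|-\epsilon^{-1}\log\nu(C)$. Comparison with a node containing $X$ gives $|C|\ge|X|-\epsilon^{-1}\log K$.

Every child $B$ of $C$ satisfies
$$|C\setminus B|\ge|C|-|B|\ge\epsilon^{-1}\log\big(\nu(C)/\nu(B)\big).$$
Select each item of $C$ independently with probability $\epsilon$. The selection misses $C\setminus B$ with probability at most $e^{-\epsilon|C\setminus B|}\le\nu(B)/\nu(C)$. These bounds add up to less than 1 over the children.

For each missed child $B$, add an item of $C\setminus B$. Add also $x$ and $y$ and, if $C$ has a parent, an item of $C$ outside the parent. The resulting set $T$ has expected size at most $\epsilon|C|+4$, so some outcome meets this bound.

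The nodes containing $T$ form a connected part of our subtree. This part includes $C$ but none of its neighbors, so it consists of $C$ alone. ∎

For Lemma 10 we need many cells that are not too rare.

**Lemma 16.** *If $k=|C|$ exceeds an absolute constant, then at least $2^{0.59k-1}$ cells of $C$ have $p_w\ge2^{-k-7\sqrt k}$.*

*Proof.* Generate a random cell one item at a time. At each step, choose with probability $1/7$ the value that is less likely under $p$ given the earlier values, breaking ties arbitrarily. Let $q$ be the resulting distribution.

If the less likely value has conditional probability $\theta\in[0.01,0.5]$, then the step increases $-\lg p_w$ on average by
$$-\tfrac17\lg\theta-\tfrac67\lg(1-\theta).$$
This function is convex, is below $0.97$ at $\theta=0.01$, and equals 1 at $\theta=0.5$. Hence it is at most 1. The increments lie in $[0,7]$, so the martingale formed by centering them has variance at most $49k/4$. By Chebyshev's inequality, $-\lg p_w\le k+7\sqrt k$ with probability at least $3/4$.

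The variable $-\lg q_w$ is a sum of $k$ independent, identically distributed terms with mean $\lg7-\frac67\lg6>0.591$. For large $k$, we thus have $q_w\le2^{-0.59k}$ with probability at least $3/4$. The cells with both properties have $q$-mass at least $1/2$, so there are at least $2^{0.59k-1}$ of them. ∎

**Proof of Lemma 10.** In this proof, counts refer to the first $N-1$ transactions. Up to a term independent of $t$, we have $u_C(t)=g(n_{t_C})$, where
$$g(n)=(n+1)\log(n+1)-n\log n=1+\int_n^{n+1}\log z\,dz.$$
In particular, $g(n+1)-g(n)\ge1/(n+2)$.

We first claim that for $n\sim\mathrm{Poi}(\mu)$ and every real $z$,
$$\Pr\Big[|g(n)-z|\ge\frac1{10\sqrt{1+\mu}}\Big]=\Omega(\min(1,\mu)).\tag{7}$$
Let $n_0=\lfloor\mu\rfloor$ and $n_1=\lceil\mu+\sqrt\mu\rceil$. Each of the events $n\le n_0$ and $n\ge n_1$ has probability $\Omega(\min(1,\mu))$. Indeed, for $\mu\le1/4$ they are the events $n=0$ and $n\ge1$. For large $\mu$ the central limit theorem applies, and on the remaining bounded interval both probabilities are bounded away from 0. Moreover,
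$$g(n_1)-g(n_0)\ge\frac{n_1-n_0}{n_1+1}\ge\frac{\max(1,\sqrt\mu)}{3(1+\mu)}\ge\frac1{5\sqrt{1+\mu}}.$$
As $g$ is increasing, one of the two events implies the event in (7). This proves the claim.

Fix an admissible pair. Partition the cells of $C$ into *fibers*, each consisting of the $2^{|T|}=Q^{o(1)}$ cells that agree outside $T$. By Lemma 16, at least $Q^{0.59-o(1)}$ fibers contain a cell $w$ with $p_w\ge Q^{-1-o(1)}$. Mark one such cell in each of these fibers. Since $N\ge Q$, its expected count $\mu=(N-1)p_w$ is at least $Q^{-o(1)}$.

Fix an item of $C\setminus T$, and keep only the marked fibers in which this item takes its more common value. We keep at least half of them, and their total probability is at most $0.99$. By Lemma 14, we may treat their counts as independent Poisson variables, at the price of a constant factor in the failure probability.

If $t_C$ is a marked cell $w$, then $\partial_Tu_C(t)=g(n_w)-z$, where $z$ depends only on the other counts in the same fiber. Call the fiber *successful* if the event in (7) occurs. The fibers succeed independently, each with probability at least $Q^{-o(1)}$. By Chernoff's bound, at least $Q^{0.59-o(1)}$ of them succeed, except with probability $\exp(-Q^{0.59-o(1)})$.

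Each successful fiber contributes at least
$$\frac{p_w}{100(1+\mu)}\ge\frac{\mu}{100N(1+\mu)}\ge\frac{Q^{-o(1)}}N$$
to $\mathbb E_t\,\rho(\partial_Tu_C(t))$. There are at most $3^K$ admissible pairs and $K\le Q^{1/c}$, so a union bound completes the proof. ∎

**Proof of Theorem 7.** Let $\mathcal S$ be the set of plausible graphs with $\mathrm{sens}(G)\le Q^{0.58}/N$. Theorem 6, Lemma 8 and Markov's inequality give
$$\mathbb E[1-\pi(\mathcal S)]\le Q^{-0.08+o(1)}.$$
Apply Markov's inequality once more. With probability at least $1-Q^{-0.04}$, we have $\pi(\mathcal S)\ge1-Q^{-0.03}$ and the conclusion of Lemma 10 holds. Assume this event.

Suppose that $G,G'\in\mathcal S$ and that a long itemset $X$ is a clique of $G$ but not of $G'$. Choose $x,y\in X$ that are not adjacent in $G'$, and apply Lemma 9 to $G$ with $\epsilon=c^{-1/2}$. We have
$$\lg Q-(7b+3+\epsilon^{-1})\lg K\le|C|\le\lg Q+4\lg K,\qquad 1\le\lg K\le\epsilon^2\lg Q,$$
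so the resulting pair $T\subseteq C$ is admissible.

No separator of $G$ contains $T$, and no maximal clique other than $C$ does. Hence $\partial_Tu_G=\partial_Tu_C$. No clique of $G'$ contains $T$, so $\partial_Tu_{G'}=0$. The functions $u_G-u_{G'}$ and $v_G-v_{G'}$ differ by a term independent of $t$. Consequently
$$\partial_Tu_C=\partial_Tv_G-\partial_Tv_{G'}.$$

The right side is a sum of $2^{|T|+1}$ terms, and $\rho(z_1+\dots+z_j)\le j\sum_i\rho(z_i)$. Condition 2 gives $\mathbb E_tf(t^U)\le99^{|U|}\,\mathbb E_tf(t)$ for every $f\ge0$. It follows that
$$\mathbb E_t\,\rho(\partial_Tu_C(t))\le2\cdot200^{|T|}\big(\mathrm{sens}(G)+\mathrm{sens}(G')\big)\le Q^{0.58+o(1)}/N.$$
For large $c$ this contradicts Lemma 10. Hence all graphs in $\mathcal S$ have the same long cliques. ∎

## C. Proofs for Section 5

**Proof of Theorem 11.** The conclusions of Theorems 6 and 7 hold together with probability at least $1-Q^{-0.03}$. Any graph in $\mathcal S$ has a long clique $X$, which is then a clique of every graph in $\mathcal S$. All $2^{|X|}\ge Q/K^{7b+3}$ subsets of $X$ have score at least $1-Q^{-0.03}$.

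For the upper bound, every graph has $s(G)\le2^K$. Theorem 6 therefore gives
$$\sigma\cdot\mathrm{out}(\sigma)\le\sum_G\pi(G)s(G)\le K^4Q+1.\qquad∎$$

**Proof of Theorem 12.** Let $m=100\lceil\lg N+1\rceil$ and $k=\lfloor K/m\rfloor$. For large $c$ we have $k\ge1$, so $k=\Theta(K/\log N)$.

For every sufficiently large even $m$, there is a graph on $m$ vertices, all of degree 3, in which at least $|U|/6$ edges leave each set $U$ with $|U|\le m/2$ [3]. Let $\Gamma$ consist of $k$ disjoint copies of this graph, which we call *blocks*, with the remaining items isolated. Let $p$ be the Ising model on $\Gamma$ with $\beta=1/2$.

The conditional log-odds lie in $[-3,3]$. Given all other items, the endpoints of an edge follow one of finitely many dependent distributions. Their conditional mutual information is therefore at least an absolute constant $\iota>0$. Thus $p$ is regular with $b=2$.

*Step 1: small cliques fit a block badly.* Consider a chordal graph on one block whose cliques have at most $m/100$ items. A centroid of its junction tree gives a clique $S$ and a partition of the other items into sets $U,V$ with no edge between them and $|U|\le|V|\le2m/3$. Then $0.32m\le|U|\le m/2$, so at least $|U|/6-3|S|\ge m/50$ edges of $\Gamma$ join $U$ to $V$.

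An edge of $\Gamma$ touches, or is joined by an edge to, at most 12 other edges. We can therefore greedily choose at least $m/650$ of the edges between $U$ and $V$ that form an induced matching in $\Gamma$. Let $U'\subseteq U$ and $V'\subseteq V$ be their endpoints. Given all other items, the matched pairs are mutually independent. By (2) and the chain rule, the divergence on this block is at least
$$I(U;V\mid S)\ge I(U';V'\mid\text{all other items})\ge\iota m/650.$$

In particular, every chordal supergraph of $\Gamma$ has a clique with more than $m/100\ge\lg N+1$ items. Hence $Q=N$ and the standing assumption holds.

A block has $\|r\|=6m$. By Lemma 5 applied within the block, any graph considered in this step can be replaced by one that has at most 4 times as many cliques and whose divergence is smaller by at least an absolute constant $\gamma\in(0,1)$.

*Step 2: small models are dominated.* Assume (4), and let $G$ be a chordal graph on $A$ with
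$$s(G)\le\frac{\gamma kN}{10\log N}.$$
The subgraphs induced by the blocks satisfy $\sum_Bs(G[B])\le s(G)+k\le2s(G)$. At least half of the blocks therefore have $s(G[B])\le N$, so that their cliques have at most $\lg N\le m/100$ items.

Form $G'$ by deleting every edge that does not lie within a block, and then improving each of these blocks as in Step 1. The graph $G'$ is chordal and $s(G')\le8s(G)+K\le9s(G)$.

Order the items so that the earlier neighbors of each item form a clique of $G$. Then $H_G=\sum_xH(x\mid\text{earlier neighbors of }x)$. The blocks and the isolated items are independent under $p$, so deleting the edges between them leaves $d(G)=H_G-H_A$ unchanged. It follows that $d(G)-d(G')\ge\gamma k/2$. The right side of (5) is at least
$$\tfrac12\gamma kN-\tfrac92s(G)\log N-N^{0.6}\ge\tfrac1{20}\gamma kN-N^{0.6}>0,$$
so $G$ is dominated.

*Step 3: counting the output.* With probability at least $1-N^{-0.03}$, both (4) and the conclusion of Theorem 7 hold. The set $\mathcal S$ then has more posterior mass than all dominated graphs together. By Step 2, it contains a graph $G$ with $s(G)=\Omega(NK/\log^2N)$.

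The maximal cliques of $G$ that are not long have at most $K\cdot N/K^{17}$ subsets in total. This is less than $s(G)/2$, because $\log N\le K$. Every other clique of $G$ lies in a long clique, and so has score at least $1-N^{-0.03}$. ∎
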